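\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\small

\title{\bf Sharp two-sided bounds for economic cap coverings\\ of log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
For a log-concave probability measure $\mu$ on $\R^n$, $n\gr2$, let $W_t$ be the set of points of half-space depth at most $t$, and let $w_\mu(t)=\mu(W_t)$. We determine, up to a factor $C^n$, the least number $\N_\mu(t,A)$ of half-spaces of measure at most $At$ that cover $W_t$. For every $\mu$, every $0<t\ls e^{-2}$ and every $1<A\ls\min\{e^n,1/(et)\}$,
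$$\Big(\frac{cn}{\log A}\Big)^{\frac{n-1}2}\,\frac{w_\mu(t)-w_\mu(t/2)}t\ls\N_\mu(t,A)\ls\Big(\frac{Cn}{\log A}\Big)^{\frac{n-1}2}\,\frac{w_\mu(t)-w_\mu(t/2)}t,$$
where $c,C>0$ are absolute constants. The constants $e^{Cn^2}$ in the two half-space covering theorems of Pafis are thus replaced by $C^n$ and $(Cn)^{(n-1)/2}$, and the new bounds are matched by every log-concave measure. The lower bound rests on a sharp quantitative form of Dupin's theorem and on the slicing theorem. We deduce corresponding estimates for the number of facets of a polytope lying between two depth regions.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines how many small half-spaces are needed to cover the wet part of a log-concave probability measure. We first recall the known covering theorems.

The letters $c,C$ stand for positive absolute constants, not necessarily the same at each occurrence, and $a\approx b$ means $ca\ls b\ls Ca$. The dimension is always $n\gr2$.

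The half-space depth of a point $x$ with respect to a log-concave probability measure $\mu$ on $\R^n$ is the infimum $q_\mu(x)$ of $\mu(H)$ over the closed half-spaces $H\ni x$. The depth region, the wet part and its measure are
$$K_t=\{q_\mu\gr t\},\qquad W_t=\{q_\mu\ls t\},\qquad w_\mu(t)=\mu(W_t).$$
For $A>1$ let $\N_\mu(t,A)$ be the least number of closed half-spaces of measure at most $At$ whose union contains $W_t$.

If $\mu$ is uniform on a convex body, then $K_t$ is the convex floating body. B\'ar\'any and Larman~\cite{BL}, building on work of Ewald, Larman and Rogers~\cite{ELR}, showed that for small $t$ the wet part of the body can be covered by $O_n(w_\mu(t)/t)$ caps of measure $O_n(t)$. This economic cap covering theorem is a basic tool in random and deterministic approximation by polytopes. Pafis~\cite[Theorems~1.2 and~1.3]{P} has recently extended it to log-concave measures, in the following form.

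\begin{theorem}[Pafis]\label{th:pafis}
There are positive constants $a_n<1/6$, $t_n$, $A_n$, $D_n$, $B_n$ such that, for every log-concave probability measure $\mu$ on $\R^n$, every $0<t<t_n$ and every $0<\varepsilon\ls1$,
$$\N_\mu(t,A_n)\ls D_n\frac{w_\mu(t)-w_\mu(a_nt)}t,\qquad \N_\mu(t,1+\varepsilon)\ls B_n\varepsilon^{-\frac{n-1}2}\,\frac{w_\mu(t)-w_\mu(a_nt)}t.$$
\end{theorem}

In that proof $A_n$ and $1/a_n$ are exponential in $n$, while $D_n$ and $B_n$ are bounded by $e^{Cn^2}$ \cite[Remarks~3.12 and~3.17]{P}. The Gaussian measure shows that the power of $\varepsilon$ is correct in the worst case. For a general measure, the lower bound given in~\cite{P} is the volumetric one, $\N_\mu(t,A)\gr w_\mu(t)/(At)$, which does not grow as $A\to1$.

Better constants are known in some neighbouring problems. For the uniform measure on a convex body and $t$ below an absolute constant, Sch\"utt~\cite{Schutt} constructed a polytope between $K_t$ and the body with at most $(Cn)^{n/2}w_\mu(t)/t$ vertices. Nasz\'odi, Nazarov and Ryabogin~\cite{NNR} approximated any centered convex body within a factor $1-\varepsilon$ by a polytope with $C^n\varepsilon^{-(n-1)/2}$ vertices, and Arya, da Fonseca and Mount~\cite{ADM} obtained coverings by Macbeath regions with single-exponential constants. For log-concave measures, Giannopoulos and Pafis~\cite{GP} proved a doubling inequality for $w_\mu$ with constant $C^n$, which is applied to random polytopes in~\cite{P-random}.

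\medskip

\noindent\textbf{Main results.} The covering number turns out to be governed by the measure of a single dyadic shell,
$$\Delta_\mu(t)=w_\mu(t)-w_\mu(t/2).$$

\begin{theorem}\label{th:main}
Let $\mu$ be a log-concave probability measure on $\R^n$, $n\gr2$, and suppose that
\begin{equation}\label{eq:range}
0<t\ls e^{-2},\qquad 1<A\ls\min\{e^n,1/(et)\}.
\end{equation}
Then
\begin{equation}\label{eq:main}
\Big(\frac{cn}{\log A}\Big)^{\frac{n-1}2}\,\frac{\Delta_\mu(t)}t\ls\N_\mu(t,A)\ls\Big(\frac{Cn}{\log A}\Big)^{\frac{n-1}2}\,\frac{\Delta_\mu(t)}t.
\end{equation}
\end{theorem}

The two inequalities are Theorems~\ref{th:upper} and~\ref{th:lower} below. They improve Theorem~\ref{th:pafis} in three ways.
\begin{enumerate}
\item[(i)] The second estimate of Theorem~\ref{th:pafis} holds with $B_n=(Cn)^{(n-1)/2}$, and with the absolute constants $a_n=1/2$ and $t_n=e^{-2}$.
\item[(ii)] The first estimate holds with $A_n=e^n$, $D_n=C^n$, $a_n=1/2$ and $t_n=e^{-n-1}$. Moreover, \eqref{eq:main} gives the whole trade-off between the size of the half-spaces and their number for $A\ls e^n$.
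\item[(iii)] The dependence on $n$ and on $\varepsilon$ is optimal, up to the value of $C$, for each individual measure. For instance, a simplex needs the factor $\varepsilon^{-(n-1)/2}$ just as a Gaussian measure does.
\end{enumerate}
A gap of the form $C^n$ between the two sides of \eqref{eq:main} cannot be avoided (Remark~\ref{rem:constants}).

The shell can be replaced by the whole wet part. The factor $n$ then changes when $t$ is not exponentially small.

\begin{theorem}\label{th:wet}
Under the assumptions of Theorem~$\ref{th:main}$,
$$\N_\mu(t,A)^{\frac2{n-1}}\approx\frac{\min\{n,\log(1/t)\}}{\log A}\Big(\frac{w_\mu(t)}t\Big)^{\frac2{n-1}}.$$
If in addition $t\gr e^{-n}$, then $\N_\mu(t,A)^{2/(n-1)}\approx\log(1/t)/\log A$, whatever the measure $\mu$.
\end{theorem}

We prove this in Section~\ref{sec:wet}. It follows that the choices in (i) and (ii) remain optimal, up to the value of $C$, however small $a_n$ and $t_n$ are taken. In the same section we show that, when $At<1/e$, the bounds \eqref{eq:main} also hold for the least number of facets of a polytope between $K_{At}$ and $\inte(K_t)$.

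The geometric ingredient of the lower bound concerns half-spaces that are nearly minimizing. By Dupin's theorem, if $y\in\partial H$ and $\mu(H)=q_\mu(y)>0$, then $y$ is the barycenter of the section $\partial H$ (see \cite[Proposition~3.3]{P} for log-concave measures). We make this quantitative, with no dependence on the dimension.

\begin{theorem}\label{th:dupin}
Let $\mu$ be a log-concave probability measure on $\R^n$ with density $f$. Let $H$ be a closed half-space, let $y\in\partial H$ satisfy $q_\mu(y)>0$, and let $v$ be a unit vector parallel to $\partial H$. Put $m_\pm=\int_{\partial H}\ip{z-y}v_\pm f(z)\,dz$, where $s_\pm=\max\{\pm s,0\}$. Then
$$q_\mu(y)\ls\frac{4\sqrt{m_+m_-}}{(\sqrt{m_+}+\sqrt{m_-})^2}\,\mu(H).$$
\end{theorem}

Equality can occur for every value of $m_+/m_-$ (Remark~\ref{rem:triangle}). We combine Theorem~\ref{th:dupin} with the slicing theorem of Klartag and Lehec~\cite{KL}. An input of this strength is unavoidable, because the lower bound in \eqref{eq:main} implies the slicing theorem (Remark~\ref{rem:slicing}). The upper bound does not use it.

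\smallskip

Section~\ref{sec:depth} contains the preliminaries and a lower bound for the measure of Macbeath regions of depth regions. In Section~\ref{sec:upper} we construct the coverings. The construction follows the scheme of \cite{BL,P}, a packing of Macbeath regions followed by a local net, with new estimates at each step. Section~\ref{sec:lower} is devoted to Theorem~\ref{th:dupin} and the lower bound, and Section~\ref{sec:wet} to the consequences.

\section{Notation and depth estimates}\label{sec:depth}

We write $B_2^n$ for the Euclidean unit ball, $\omega_n$ for its volume, and $B^\circ$ for the polar of a convex body $B$. Symmetric means symmetric about the origin. The Macbeath regions of a convex body $K$ at $x\in K$ are
$$M_K^\lambda(x)=x+\lambda\big((K-x)\cap(x-K)\big),\qquad\lambda>0.$$
Log-concave measures are assumed to be full-dimensional, and their densities are taken log-concave and upper semicontinuous. Marginals, convolutions and normalized restrictions to half-spaces are again log-concave. A measure is centered if its barycenter is the origin.

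Let $X$ have law $\mu$, density $f$ and barycenter $o$. The inequalities of Gr\"unbaum and Fradelizi (see \cite[Section~2.2]{BGVV}) state that
\begin{equation}\label{eq:GF}
q_\mu(o)\gr1/e,\qquad\|f\|_\infty\ls e^nf(o).
\end{equation}
The entropy $h(X)=-\int f\log f$ satisfies (see \cite{BM})
\begin{equation}\label{eq:entropy}
-\log\|f\|_\infty\ls h(X)\ls n-\log\|f\|_\infty.
\end{equation}

We use the following elementary facts from \cite[Theorem~2.1 and Lemma~2.3]{P}. The function $q_\mu$ is continuous and log-concave, and $q_\mu(x)$ is attained by a half-space with $x$ on its boundary. For $0<t<1/e$ the set $K_t$ is a convex body, and its boundary is the $\mu$-null set $\{q_\mu=t\}$. Note also that a point of positive depth is interior to the support of $\mu$.

\begin{lemma}\label{lem:tangent}
If $q_\mu(x)=t>0$, there is a vector $\xi_x\ne0$ such that, for all $s\in\R$ and $z\in\R^n$,
\begin{equation}\label{eq:tangent}
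\mu(\{y:\ip{\xi_x}{y-x}\gr s\})\ls e^{-s}t,\qquad q_\mu(z)\ls e^{-\ip{\xi_x}{z-x}}t.
\end{equation}
\end{lemma}

\begin{proof}
Choose $u$ so that $T(s)=\mu(\{y:\ip u{y-x}\gr s\})$ satisfies $T(0)=t$. The convex function $-\log T$ is finite near $0$, so it has a subgradient $\lambda$ there, and $T(s)\ls te^{-\lambda s}$ for all $s$. Since $T(s)\to1>t$ as $s\to-\infty$, we have $\lambda>0$. Take $\xi_x=\lambda u$. The second inequality is the first with $s=\ip{\xi_x}{z-x}$.
\end{proof}

For $0<t\ls e^{-2}$ and $\theta>0$ we set
$$S_t(\theta)=w_\mu(t)-w_\mu(e^{-\theta}t)=\mu(W_t\cap K_{e^{-\theta}t}),$$
so that $\Delta_\mu(t)=S_t(\log2)$. The next lemma compares shells of different widths.

\begin{lemma}\label{lem:shell}
If $0<t\ls e^{-2}$ and $0<\delta\ls\theta\ls\log(1/(et))$, then $S_t(\theta)/\theta\ls4^nS_t(\delta)/\delta$.
\end{lemma}

\begin{proof}
Assume that $\mu$ is centered and put $V(s)=\mu(K_{e^{-s}t})$ for $s\gr0$, so that $S_t(s)=V(s)-V(0)$. The function $V$ is positive, and it is log-concave because both $q_\mu$ and $\mu$ are. For $z\in K_{e^{-\theta}t}$, log-concavity and \eqref{eq:GF} give
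$$q_\mu(z/2)\gr(e^{-1-\theta}t)^{1/2}\gr t,\qquad f(z/2)\gr e^{-n/2}f(z).$$
Hence $V(\theta)\ls(2\sqrt e)^nV(0)\ls4^nV(0)$. Using $1-1/r\ls\log r\ls r-1$ and the concavity of $\log V$, we obtain
$$S_t(\theta)\ls V(\theta)\log\frac{V(\theta)}{V(0)}\ls V(\theta)\,\frac\theta\delta\log\frac{V(\delta)}{V(0)}\ls4^n\,\frac\theta\delta\,S_t(\delta).\qedhere$$
\end{proof}

The main result of this section is the following estimate. For $\theta$ proportional to $n$, its counterpart in \cite[Theorem~3.7]{P} has $e^{-Cn^2}t$ on the right-hand side.

\begin{theorem}\label{th:macbeath}
Let $q_\mu(x)=t>0$, let $1\ls\theta\ls n$ and put $K=K_{e^{-\theta}t}$. Every closed half-space $G$ containing $x$ satisfies
$$\mu\big(G\cap M_K^{1/5}(x)\big)\gr(c\theta/n)^{n/2}\,t.$$
\end{theorem}

The proof uses four lemmas. The first one places $x$ at the barycenter of a cap. It is a form of the comparison between floating bodies and Ulam floating bodies in~\cite{HSW}. The idea of working inside a cap, around its barycenter, appears in~\cite{Schutt}.

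\begin{lemma}\label{lem:cap}
If $q_\mu(x)=t>0$, there is a log-concave probability measure $\nu$ with barycenter $x$ such that $\mu\gr t\nu$.
\end{lemma}

\begin{proof}
Let $F(\xi)=\int(1+\ip\xi{z-x})_+\,d\mu(z)$. The set $\{z:1+\ip\xi{z-x}=0\}$ is $\mu$-null for each $\xi$, so $F$ is differentiable. Since $q_\mu(x)>0$, the integral $\int\ip u{z-x}_+\,d\mu(z)$ is bounded away from zero for $u\in S^{n-1}$. Thus $F(\xi)\to\infty$ as $\|\xi\|_2\to\infty$, and $F$ has a minimizer $\xi$. With $G=\{z:1+\ip\xi{z-x}\gr0\}$, the equation $\nabla F(\xi)=0$ reads $\int_G(z-x)\,d\mu(z)=0$. The set $G$ is either $\R^n$ or a half-space containing $x$, so $\mu(G)\gr t$. Take $\nu=\mu(\,\cdot\mid G)$.
\end{proof}

\begin{lemma}\label{lem:density}
Let $\nu$ be a log-concave probability measure on $\R^n$ with density $g$. For all $\alpha\gr0$ and $y\in\R^n$,
$$\nu(\{g\ls\alpha\|g\|_\infty\})\ls2^n\sqrt\alpha,\qquad g(y)\gr4^{-n}q_\nu(y)^2\|g\|_\infty.$$
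\end{lemma}

\begin{proof}
The first inequality is standard. If $z_0$ maximizes $g$, then $g((z+z_0)/2)\gr(g(z)\|g\|_\infty)^{1/2}$, and integration gives $\|g\|_\infty^{1/2}\int\sqrt g\ls2^n$. It remains to note that $g\ls(\alpha\|g\|_\infty)^{1/2}\sqrt g$ on the set in question.

The convex set $\{g>g(y)\}$ does not contain $y$, so it misses the interior of some closed half-space containing $y$. Therefore $q_\nu(y)\ls\nu(\{g\ls g(y)\})$, and the second inequality follows from the first.
\end{proof}

The next lemma is a version for depth regions of the Milman--Pajor inequality $\vol_n(K\cap(-K))\gr2^{-n}\vol_n(K)$ for centered convex bodies~\cite{MP}.

\begin{lemma}\label{lem:scale-n}
Let $\nu$ be a centered log-concave probability measure on $\R^n$ with density $g$. There is a symmetric convex body $B$ such that $\|g\|_\infty\vol_n(B)\gr e^{-8n}$ and $q_\nu\gr e^{-16n}$ on $B$.
\end{lemma}

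\begin{proof}
After a dilation, $\|g\|_\infty=1$. The convex set $L=\{g\gr4^{-n-1}\}$ has volume at most $4^{n+1}$, and $\nu(L)\gr1/2$ by Lemma~\ref{lem:density}. The density $g*g$ therefore gives mass at least $1/4$ to $2L$, so $\|g*g\|_\infty\gr2^{-3n-4}\gr e^{-5n}$. As $g*g$ is centered and log-concave, \eqref{eq:GF} yields
$$\int g(y)g(-y)\,dy=(g*g)(0)\gr e^{-6n}.$$
Let $\beta=e^{-6n}/4$ and $D=\{y:g(y)\gr\beta,\ g(-y)\gr\beta\}$. Outside $D$ we have $g(y)g(-y)\ls\beta(g(y)+g(-y))$. Hence $\vol_n(D)\gr e^{-6n}-2\beta=e^{-6n}/2$.

The body $B=D/2$ has volume at least $e^{-8n}$. If $y\in B$, then $y+B\subseteq D$, and a half-space containing $y$ contains at least half of the volume of $y+B$. Thus $q_\nu(y)\gr\beta\vol_n(B)/2\gr e^{-16n}$.
\end{proof}

To reach larger depths we average independent copies. The volume obtained is of the order given for $L_\theta$-centroid bodies by Lutwak, Yang and Zhang~\cite{LYZ}. What we need in addition is a symmetric body inside the depth region.

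\begin{lemma}\label{lem:scale-theta}
Let $\nu$ and $g$ be as in Lemma~$\ref{lem:scale-n}$ and let $1\ls\theta\ls n$. There is a symmetric convex body $B$ such that $\|g\|_\infty\vol_n(B)\gr(c\theta/n)^{n/2}$ and $q_\nu\gr e^{-20\theta}$ on $B$.
\end{lemma}

\begin{proof}
Let $k=\lceil n/\theta\rceil\ls2n/\theta$, and let $\overline X$ be the average of $k$ independent copies of $X\sim\nu$. Its law $\nu_k$ is centered and log-concave, with density $g_k$. Shannon's entropy power inequality gives $h(\overline X)\gr h(X)-\frac n2\log k$, so by \eqref{eq:entropy}
$$\|g_k\|_\infty\ls e^nk^{n/2}\|g\|_\infty.$$
Let $B_k$ be the body of Lemma~\ref{lem:scale-n} for $\nu_k$, and put $B=B_k/3$. Then $\|g\|_\infty\vol_n(B)\gr3^{-n}e^{-9n}k^{-n/2}$, which is the volume bound.

Fix $u\in S^{n-1}$, let $Y=\ip Xu$, and define $a$ by $\mathbb P(Y\gr a)=e^{-20\theta}$. Since $\mathbb P(Y\gr0)\gr1/e$, we have $a>0$. With $\lambda=(20\theta-1)/(2a)$, log-concavity of the tail gives $\mathbb P(Y\gr a+s)\ls e^{-20\theta-2\lambda s}$ for $s\gr0$. Therefore
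$$\E e^{\lambda(Y-a)}\ls1+\int_0^\infty\lambda e^{\lambda s}\,\mathbb P(Y\gr a+s)\,ds\ls2.$$
By Markov's inequality and independence,
$$\mathbb P(\ip{\overline X}u\gr3a)\ls(2e^{-2\lambda a})^k=(2e^{1-20\theta})^k\ls e^{-18\theta k}<e^{-16n}.$$
Every point of $B_k$ has $\nu_k$-depth at least $e^{-16n}$, so $B_k$ misses the half-space $\{z:\ip zu\gr3a\}$. For $y\in B$ we thus have $\ip yu<a$, and $\mathbb P(Y\gr\ip yu)\gr e^{-20\theta}$. The direction $u$ was arbitrary, so $q_\nu(y)\gr e^{-20\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:macbeath}$]
Assume that $x=0$. Take $\nu$ from Lemma~\ref{lem:cap}, with density $g$, and $B$ from Lemma~\ref{lem:scale-theta}. On $B$ we have $q_\mu\gr tq_\nu\gr e^{-20\theta}t$. Since $q_\mu$ is log-concave and $q_\mu(0)=t$, it follows that $\frac1{20}B\subseteq K$. By symmetry, $\frac1{100}B\subseteq M_K^{1/5}(0)$.

Lemma~\ref{lem:density} gives $g\gr4^{-n}e^{-40\theta}\|g\|_\infty$ on $B$, and $G$ contains at least half of the volume of $\frac1{100}B$. Hence
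$$\mu\big(G\cap M_K^{1/5}(0)\big)\gr\tfrac12\,400^{-n}e^{-40\theta}\|g\|_\infty\vol_n(B)\,t.$$
As $\theta\ls n$, the theorem follows from the volume bound for $B$.
\end{proof}

\section{Optimal half-space coverings}\label{sec:upper}

From now on we write $A=e^\eta$. The following is a detailed form of the upper bound in Theorem~\ref{th:main}. It includes disjoint inner sets, as in the theorem of B\'ar\'any and Larman.

\begin{theorem}\label{th:upper}
Let $\mu$ be a log-concave probability measure on $\R^n$, let $0<t\ls e^{-2}$ and $0<\eta\ls\min\{n,\log(1/(et))\}$. There are closed half-spaces $H_1,\dots,H_N$ such that
$$W_t\subseteq\bigcup_{j=1}^N\inte(H_j)\subseteq\{q_\mu<e^\eta t\},\qquad\mu(H_j)\ls e^\eta t,\qquad N\ls\Big(\frac{Cn}\eta\Big)^{\frac{n-1}2}\frac{\Delta_\mu(t)}t.$$
If $\eta\gr1$, there are also pairwise disjoint convex sets $E_j\subseteq H_j\cap W_t$ with $\mu(E_j)\gr(c\eta/n)^{n/2}t$.
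\end{theorem}

Two geometric lemmas are needed. The first is a classical property of Macbeath regions (see \cite{ELR} and the proof of \cite[Lemma~3.9]{P}).

\begin{lemma}\label{lem:overlap}
If $K$ is a convex body, $x,y\in K$ and $M_K^{1/5}(x)\cap M_K^{1/5}(y)\ne\varnothing$, then $y\in M_K^{1/2}(x)$.
\end{lemma}

\begin{proof}
Write $x+a/5=y+b/5$ with $x\pm a\in K$ and $y\pm b\in K$. With $d=y-x$ we have $b=a-5d$. The midpoint of $y+b$ and $x-a$ is $x-2d$, and the midpoint of $y-b$ and $x+a$ is $x+3d$. Thus $x\pm2d\in K$.
\end{proof}

The second lemma replaces \cite[Lemma~3.14]{P}. It uses the net of Dudley~\cite{Dudley} and Bronshteyn and Ivanov~\cite{BI}. As in~\cite{NNR}, the point is to carry out that construction at a cost which is only exponential in $n$. We rely on Milman's theorem (\cite{Milman}; see also \cite[Chapter~7]{Pisier}): every symmetric convex body in $\R^n$ has a linear image $B$ such that each of $B$ and $B^\circ$ is covered by at most $C^n$ translates of $B_2^n$.

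\begin{lemma}\label{lem:net}
Let $B$ be a symmetric convex body in $\R^n$ and let $\Sigma\subseteq B$. Suppose that vectors $\xi_x\in B^\circ\setminus\{0\}$, $x\in\Sigma$, satisfy $\ip{\xi_x}{y-x}\ls0$ for all $x,y\in\Sigma$. For every $0<\eta\ls1$ there is a set $\Sigma'\subseteq\Sigma$ of at most $(C/\eta)^{(n-1)/2}$ points such that each $y\in\Sigma$ satisfies $\ip{\xi_x}{x-y}<\eta$ for some $x\in\Sigma'$.
\end{lemma}

\begin{proof}
The statement is unchanged if we apply an invertible linear map to the points and its inverse adjoint to the vectors $\xi_x$. By Milman's theorem we may therefore split $\Sigma$ into at most $C^n$ classes, in each of which $y\in y_0+B_2^n$ and $\xi_y\in\xi_0+B_2^n$ for some fixed $y_0,\xi_0$. It suffices to treat one class.

Put $R=\|\xi_0\|_2+1$, $u_y=\xi_y/\|\xi_y\|_2$ and $\pi_y=y+Ru_y$. Since $R-2\ls\|\xi_y\|_2\ls R$, all the points $\pi_y$ lie in the ball $y_0+\xi_0+4B_2^n$. For $x,y$ in the class, the hypothesis gives
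\begin{equation}\label{eq:normal}
\ip{u_x}{\pi_y-\pi_x}=\ip{u_x}{y-x}+R(\ip{u_x}{u_y}-1)\ls0.
\end{equation}
Together with $\|a+b\|_2^2\gr4\ip ab$, it also gives
$$\|\pi_x-\pi_y\|_2^2\gr4R\ip{u_x-u_y}{x-y}\gr4R\ip{u_x}{x-y}\gr4\ip{\xi_x}{x-y}.$$
Let $\delta=\sqrt\eta$, and choose a maximal family $x_1,\dots,x_m$ in the class for which the points $\pi_{x_j}$ are at mutual distances at least $2\delta$. By the last display and maximality, every $y$ in the class satisfies $\ip{\xi_{x_j}}{x_j-y}<\eta$ for some $j$.

Let $Q$ be the convex hull of the points $\pi_{x_j}$. The open half-balls
$$\{z:\|z-\pi_{x_j}\|_2<\delta,\ \ip{u_{x_j}}{z-\pi_{x_j}}>0\}$$
are disjoint, and by \eqref{eq:normal} they lie in $(Q+\delta B_2^n)\setminus Q$. By Steiner's formula and the monotonicity of mixed volumes, the volume of this set does not decrease when $Q$ is replaced by a ball of radius $4$ containing it. Hence
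$$\tfrac12m\delta^n\ls(4+\delta)^n-4^n\ls n5^{n-1}\delta,$$
that is, $m\ls2n(25/\eta)^{(n-1)/2}$. Summing over the classes proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:upper}$]
For $x\in\partial K_t$ take $\xi_x$ from Lemma~\ref{lem:tangent} and set
$$H^x=\{z:\ip{\xi_x}{z-x}\gr-\eta\}.$$
By \eqref{eq:tangent}, $\mu(H^x)\ls e^\eta t$ and $\inte(H^x)\subseteq\{q_\mu<e^\eta t\}$. Our half-spaces will be of this form.

It is enough to cover $\partial K_t$ by their interiors. Indeed, the barycenter $o$ has depth at least $1/e\gr e^\eta t$, so it lies in none of the sets $\inte(H^x)$. If $z\in W_t$, the segment $[o,z]$ contains a point $y\in\partial K_t$. An open half-space that contains $y$ but not $o$ must contain $z$.

Let $\theta=\max\{1,\eta\}$ and $K=K_{e^{-\theta}t}$, and note that $\theta\ls\min\{n,\log(1/(et))\}$. Choose a maximal family $x_1,\dots,x_J\in\partial K_t$ for which the regions $M_K^{1/5}(x_i)$ are pairwise disjoint. It is finite by Theorem~\ref{th:macbeath}. The convex sets
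$$E_i=M_K^{1/5}(x_i)\cap\{z:\ip{\xi_{x_i}}{z-x_i}\gr0\}$$
are disjoint, they lie in $K\cap W_t\cap H^{x_i}$, and $\mu(E_i)\gr(c\theta/n)^{n/2}t$. With Lemma~\ref{lem:shell} we get
$$J\,(c\theta/n)^{n/2}\,t\ls S_t(\theta)\ls4^n\frac\theta{\log2}\,\Delta_\mu(t).$$
Since $(n/\theta)^{1/2}\theta\ls n$, this gives
\begin{equation}\label{eq:J}
J\ls\Big(\frac{Cn}\theta\Big)^{\frac{n-1}2}\frac{\Delta_\mu(t)}t.
\end{equation}
By maximality and Lemma~\ref{lem:overlap}, $\partial K_t$ is the union of the sets $\Sigma_i=\partial K_t\cap M_K^{1/2}(x_i)$.

Suppose first that $\eta\gr1$, so that $\theta=\eta$. For $y\in\Sigma_i$ the point $x_i+2(x_i-y)$ belongs to $K$, and \eqref{eq:tangent} gives $2\ip{\xi_{x_i}}{x_i-y}\ls\eta$. Hence $\Sigma_i\subseteq\inte(H^{x_i})$. The half-spaces $H^{x_1},\dots,H^{x_J}$ and the sets $E_i$ have all the required properties.

Suppose now that $\eta<1$, so that $\theta=1$. Fix $i$ and write $M_K^{1/2}(x_i)=x_i+B$. Here $B$ is a symmetric convex body, because $x_i\in\inte(K)$. If $y\in\Sigma_i$ and $v\in B$, then $y+v\in x_i+2B\subseteq K$, and \eqref{eq:tangent} gives $\ip{\xi_y}v\ls1$. Thus $\xi_y\in B^\circ$. The same inequality gives $\ip{\xi_x}{y-x}\ls0$ for all $x,y\in\partial K_t$.

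We may therefore apply Lemma~\ref{lem:net} to $\Sigma_i-x_i$. It shows that $\Sigma_i$ is covered by at most $(C/\eta)^{(n-1)/2}$ of the sets $\inte(H^x)$. Multiplying by \eqref{eq:J} completes the proof.
\end{proof}

\section{A matching lower bound for every measure}\label{sec:lower}

We now show that no log-concave measure admits a substantially smaller covering.

\begin{theorem}\label{th:lower}
Let $\mu$ be a log-concave probability measure on $\R^n$, let $0<t\ls e^{-2}$ and $0<\eta\ls n$. Then
$$\N_\mu(t,e^\eta)\gr\Big(\frac{cn}\eta\Big)^{\frac{n-1}2}\frac{\Delta_\mu(t)}t.$$
\end{theorem}

The reason is that a half-space of measure $e^\eta t$ contains very little of $K_{e^{-\eta}t}$. We deduce this from Theorem~\ref{th:dupin}, which in turn reduces to a statement about planar convex bodies. Coordinates in the plane are denoted by $(r,s)$.

\begin{lemma}\label{lem:planar}
Let $L\subseteq\R^2$ be a convex body with $0\in\inte(L)$, and let $H=\{r\gr0\}$. Suppose that $L\cap\partial H=\{0\}\times[-b,a]$ with $0<a<b$. Then some closed half-plane $G$ with $0\in\partial G$ satisfies
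$$\vol_2(L\cap G)\ls\frac{4ab}{(a+b)^2}\vol_2(L\cap H).$$
\end{lemma}

\begin{proof}
Linear maps that fix $\partial H$ pointwise and preserve $H$ do not affect the statement. After a shear, the line $s=a$ supports $L$ at $(0,a)$. The point $(0,-a)$ is interior to $L$, so after rescaling $r$ we may also assume that $(1,-a)\in\partial L$. Let
$$G=\{ar+s\gr0\},\qquad\alpha=\vol_2(L\cap G\cap H).$$
The set $(L\cap G)\setminus H$ lies in the triangle with vertices $0$, $(0,a)$, $(-1,a)$, of area $a/2$. The triangle $T'$ with vertices $0$, $(0,-b)$, $(1,-a)$ has area $b/2$, lies in $L\cap H$, and misses $\inte(G)$. Hence
\begin{equation}\label{eq:areas}
\vol_2(L\cap G)\ls\alpha+a/2,\qquad\vol_2(L\cap H)\gr\alpha+b/2.
\end{equation}

We claim that $L\cap G\cap H$ is contained in the triangle
$$T=\{r\gr0,\ -b+(b-a)r\ls s\ls a\}.$$
Otherwise it contains a point $(r,s)$ with $s<-b+(b-a)r$. As $ar+s\gr0$, this forces $r>1$. Then
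$$(1,-a)=\frac1r\,(r,s)+\frac{ar+s}{br}\,(0,-b),$$
and the two coefficients are non-negative with sum $(b+ar+s)/(br)<1$. Since $0\in\inte(L)$, the point $(1,-a)$ would be interior to $L$, which is false. This proves the claim.

The triangle $T$ also contains $T'$, so $\alpha+b/2\ls\vol_2(T)=(a+b)^2/(2(b-a))$. By \eqref{eq:areas},
$$\frac{\vol_2(L\cap G)}{\vol_2(L\cap H)}\ls1-\frac{b-a}{2\alpha+b}\ls1-\frac{(b-a)^2}{(a+b)^2}=\frac{4ab}{(a+b)^2}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:dupin}$]
Since $y$ is interior to the support, $m_+$ and $m_-$ are positive. The case $m_+=m_-$ is trivial, so after changing the sign of $v$ we may assume that $m_+<m_-$. Write $H=\{z:\ip u{z-y}\gr0\}$ with $u\in S^{n-1}$, and let
$$g(r,s)=\int_{\{u,v\}^\perp}f(y+ru+sv+z)\,dz.$$
This is the log-concave density of the image of $\mu$ under the map $z\mapsto(\ip u{z-y},\ip v{z-y})$, and it is positive near the origin. By a theorem of Ball (\cite{Ball}; see \cite[Section~2.5]{BGVV}), the star-shaped set $L\subseteq\R^2$ with radial function
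$$\rho_L(\omega)=\Big(2\int_0^\infty\lambda\,g(\lambda\omega)\,d\lambda\Big)^{1/2},\qquad\omega\in S^1,$$
is a convex body.

In polar coordinates, $\vol_2(L\cap G)=\int_Gg$ for every half-plane $G$ with $0\in\partial G$. This integral is the measure of a half-space containing $y$, so it is at least $q_\mu(y)$. For $G=\{r\gr0\}$ it equals $\mu(H)$. Finally, $\rho_L(0,\pm1)=\sqrt{2m_\pm}$. The theorem is now Lemma~\ref{lem:planar} with $a=\sqrt{2m_+}$ and $b=\sqrt{2m_-}$.
\end{proof}

\begin{remark}\label{rem:triangle}\rm
Let $\mu$ be uniform on the triangle with vertices $0,e_1,e_2$, let $0<\lambda<1$, and let $y=(y_1,y_2)$ be an interior point close enough to $0$. Only one chord is bisected by $y$, so $q_\mu(y)=4y_1y_2$ by Dupin's theorem. The chord from $(y_1/\lambda,0)$ to $(0,y_2/(1-\lambda))$ is divided by $y$ in the ratio $(1-\lambda):\lambda$ and cuts off measure $y_1y_2/(\lambda(1-\lambda))$. This gives equality in Theorem~\ref{th:dupin}.
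\end{remark}

Let $\nu$ be a centered log-concave probability measure on $\R^d$, $d\gr1$, with density $g$. Its $L_k$-centroid body $Z_k(\nu)$ has support function $v\mapsto(\int|\ip zv|^k\,d\nu(z))^{1/k}$. For $2\ls k\ls\max\{2,d\}$ we have
$$\vol_d(Z_k(\nu))^{1/d}\ls C\sqrt{k/d}\,(\det\operatorname{Cov}\nu)^{1/(2d)},\qquad\|g\|_\infty^{1/d}(\det\operatorname{Cov}\nu)^{1/(2d)}\ls C.$$
The first inequality is due to Paouris (\cite{Paouris}; see \cite[Section~5.1]{BGVV}), and for $k=2$ it is just the volume of an ellipsoid. The second is the slicing theorem~\cite{KL}. Together they give
\begin{equation}\label{eq:smallball}
\nu(\lambda Z_k(\nu))\ls\big(C\lambda\sqrt{k/d}\,\big)^d,\qquad\lambda>0,\quad2\ls k\ls\max\{2,d\}.
\end{equation}

\begin{proposition}\label{prop:small-cap}
Let $\mu$ be a log-concave probability measure on $\R^n$ and let $s,\tau>0$. Every closed half-space $H$ with $\mu(H)\ls e^\tau s$ satisfies
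$$\mu(H\cap K_s)\ls(C\tau/n)^{\frac{n-1}2}(e^\tau-1)\,s.$$
\end{proposition}

\begin{proof}
Let $H'\subseteq H$ be a half-space whose boundary meets $K_s$, so that $s\ls\mu(H')\ls e^\tau s$. Let $\nu$ be the probability measure on $\partial H'$ with density proportional to $f$. It is log-concave and $(n-1)$-dimensional. Take its barycenter as the origin. We shall show that
\begin{equation}\label{eq:slice}
\nu(K_s)\ls(C\tau/n)^{\frac{n-1}2}.
\end{equation}

Fix $y\in K_s\cap\partial H'$ and a unit vector $v$ in $\partial H'$ with $\rho:=\ip yv>0$. Let $Y=\ip Zv$, where $Z\sim\nu$. Since $\E Y=0$, we have $\E(Y-\rho)_--\E(Y-\rho)_+=\rho$. Define $R>1$ by
$$R^2=\E(Y-\rho)_-/\E(Y-\rho)_+.$$
Theorem~\ref{th:dupin}, applied to $H'$, gives $(1+R)^2\ls4e^\tau R$. It follows that $R\ls4e^\tau$ and $\big(\frac{R-1}{R+1}\big)^2\ls1-e^{-\tau}$. Therefore
$$R^2-1=(R+1)^2\,\frac{R-1}{R+1}\ls16e^{2\tau}\min\{1,\sqrt\tau\}.$$
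For every $k\gr1$ we also have
$$\rho=(R^2-1)\,\E(Y-\rho)_+\ls(R^2-1)\,\rho^{1-k}\,\E|Y|^k.$$
If $\tau\ls1$, we take $k=1$ and get $\rho\ls16e^2\sqrt\tau\,(\E Y^2)^{1/2}$. If $\tau>1$, we take $k=2\tau$ and get $\rho\ls4e(\E|Y|^{2\tau})^{1/(2\tau)}$. As $y$ and $v$ were arbitrary,
$$K_s\cap\partial H'\subseteq16e^2\sqrt\tau\,Z_2(\nu)\quad(\tau\ls1),\qquad K_s\cap\partial H'\subseteq4e\,Z_{2\tau}(\nu)\quad(\tau>1).$$
Now \eqref{eq:slice} follows from \eqref{eq:smallball} with $d=n-1$, unless $2\tau>\max\{2,n-1\}$. In that case \eqref{eq:slice} is trivial for $C\gr4$.

The hyperplanes $\partial H'$ with $H'\subseteq H$ and $\mu(H')\gr s$ fill a slab of measure $(\mu(H)-s)_+\ls(e^\tau-1)s$, and this slab contains $H\cap K_s$. The proposition follows from \eqref{eq:slice} and Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:lower}$]
Suppose that $N$ half-spaces of measure at most $e^\eta t$ cover $W_t$. They cover in particular $W_t\cap K_{e^{-\eta}t}$. Proposition~\ref{prop:small-cap} with $s=e^{-\eta}t$ and $\tau=2\eta$ gives
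$$S_t(\eta)\ls N\,(C\eta/n)^{\frac{n-1}2}(e^\eta-e^{-\eta})\,t\ls2e^nN\,(C\eta/n)^{\frac{n-1}2}\min\{1,\eta\}\,t.$$
On the other hand, $S_t(\eta)\gr4^{-n}\min\{1,\eta\}\Delta_\mu(t)$. This follows from monotonicity when $\eta\gr\log2$, and from Lemma~\ref{lem:shell} with $\delta=\eta$ and $\theta=\log2$ when $\eta<\log2$. Comparing the two estimates proves the theorem, and with it Theorem~\ref{th:main}.
\end{proof}

\begin{remark}\label{rem:constants}\rm
For the standard Gaussian measure and for the uniform measure on $B_2^n$, the region $K_t$ is a ball. In both cases $\N_\mu(t,e^\eta)$ is the number of caps of a certain angular radius $\vartheta$ needed to cover $S^{n-1}$. For small $\vartheta$ this number equals $\vartheta^{-(n-1)}$ up to factors polynomial in $n$~\cite{BW}. Fix $n$ and $\eta$, and let $t\to0$.

In the Gaussian case, if $b$ is the radius of $K_t$, then
$$\vartheta^2\sim2\eta/b^2,\qquad\Delta_\mu(t)/t\sim\tfrac12n\omega_n(2\pi)^{-\frac{n-1}2}b^{n-1}.$$
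For the ball, if $\rho$ is the base radius of a cap of measure $t$, then
$$\vartheta^2\sim(e^{\frac{2\eta}{n+1}}-1)\rho^2,\qquad t\sim\frac{\omega_{n-1}\rho^{n+1}}{(n+1)\omega_n},\qquad w_\mu(t)\sim\frac{n\rho^2}2.$$
Up to polynomial factors, the ratio $t\,\N_\mu(t,e^\eta)/\Delta_\mu(t)$ is therefore $(n/(2e\eta))^{(n-1)/2}$ in the first case and $(e^{2\eta/(n+1)}-1)^{-(n-1)/2}$ in the second. So the constants in \eqref{eq:main} must satisfy $c\ls1/(2e)$ and $C\gr1/2$. The ball also shows that the lower bound fails when $\eta/n$ is large.
\end{remark}

\begin{remark}\label{rem:slicing}\rm
The case $t=e^{-2}$, $A=2$ of the lower bound already implies the slicing theorem. Let $\mu$ be centered with identity covariance. Its one-dimensional marginal densities are at most $1$ \cite[Lemma~5.5]{LV}, so $q_\mu$ is $1$-Lipschitz. Also $K_t\subseteq eB_2^n$ by Chebyshev's inequality.

Take a $t$-net of $\partial K_t$ with at most $C^n$ points, and enlarge the minimizing half-space at each of them by a distance $t$. The resulting half-spaces have measure at most $2t$, cover $\partial K_t$ and miss the origin. Hence $\N_\mu(t,2)\ls C^n$. The shell $W_t\cap K_{t/2}$ contains a half-ball of radius $t/2$, so Lemma~\ref{lem:density} gives $\Delta_\mu(t)\gr c^n\omega_n\|f\|_\infty$. Theorem~\ref{th:lower} now yields $\|f\|_\infty^{1/n}\ls C$.
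\end{remark}

\section{Wet-part estimates and polytopes}\label{sec:wet}

Theorem~\ref{th:wet} follows from a comparison of the dyadic shell with the whole wet part.

\begin{proposition}\label{prop:shell-wet}
Let $\mu$ be a log-concave probability measure on $\R^n$, let $0<t\ls e^{-2}$ and put $m=\min\{n,\log(1/t)\}$. Then
$$(cm/n)^{\frac{n-1}2}w_\mu(t)\ls\Delta_\mu(t)\ls(Cm/n)^{\frac{n-1}2}w_\mu(t).$$
\end{proposition}

\begin{proof}
Apply Theorem~\ref{th:upper} with $\eta=\min\{n,\log(1/(et))\}\gr m/2$. Adding the measures of the covering half-spaces gives $w_\mu(t)\ls e^n(Cn/m)^{(n-1)/2}\Delta_\mu(t)$, which is the left-hand inequality.

The right-hand inequality is trivial if $m=n$, so let $m=\log(1/t)<n$ and assume that $\mu$ is centered. We compare depth regions with centroid bodies, as in~\cite{BGP}. If $y\in K_{t/2}$ and $\ip yv>0$, Markov's inequality gives
$$t/2\ls\ip yv^{-m}\int|\ip zv|^m\,d\mu(z).$$
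Thus $K_{t/2}\subseteq2eZ_m(\mu)$, and by \eqref{eq:smallball}
$$\Delta_\mu(t)\ls\mu(K_{t/2})\ls(Cm/n)^{n/2}.$$
Since $W_t$ contains a half-space of measure $t$, we have $w_\mu(t)\gr t\gr e^{-n}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:wet}$]
Insert Proposition~\ref{prop:shell-wet} in \eqref{eq:main}. For the last assertion, note that $1\ls w_\mu(t)/t\ls e^n$ when $t\gr e^{-n}$.
\end{proof}

Our final result sharpens \cite[Corollary~3.19]{P} and supplies the converse inequality. Let $\mathcal F_\mu(t,A)$ be the least number of facets of a polytope $P$ with $K_{At}\subseteq P\subseteq\inte(K_t)$.

\begin{theorem}\label{th:polytope}
Under the assumptions of Theorem~$\ref{th:main}$, and if $At<1/e$,
$$\mathcal F_\mu(t,A)^{\frac2{n-1}}\approx\frac n{\log A}\Big(\frac{\Delta_\mu(t)}t\Big)^{\frac2{n-1}}.$$
\end{theorem}

\begin{proof}
With the half-spaces of Theorem~\ref{th:upper}, the set $P=\R^n\setminus\bigcup_j\inte(H_j)$ lies between $K_{At}$ and $\inte(K_t)$. It is therefore a polytope with at most $N$ facets. This gives the upper bound.

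Conversely, let $K_{At}\subseteq P\subseteq\inte(K_t)$, where $P$ has $F$ facets. Moving each facet slightly outwards, we obtain $F$ closed half-spaces that cover $W_t$ and miss $K_{At}$. Let $G$ be one of them.

The body $K_{At}$ is the intersection of all closed half-spaces of measure $1-At$, and $2n$ of these have compact intersection. By compactness and Helly's theorem, $G$ is disjoint from the intersection of at most $n$ of these half-spaces. So $G$ is covered by $n$ half-spaces of measure $At$. It follows that $\N_\mu(t,A)\ls nF$, and Theorem~\ref{th:lower} gives the lower bound.
\end{proof}

\footnotesize
\medskip

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 52A23, 52C17; Secondary 52A27, 52A40, 60D05.

\smallskip

\noindent\textbf{Keywords.} Economic cap covering, log-concave measure, half-space depth, floating body, Dupin's theorem, slicing theorem, polytopal approximation.

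\end{document}
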